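\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,times}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}\newcommand{\bI}{\bm{I}}\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}\newcommand{\bN}{\bm{N}}\newcommand{\bO}{\bm{O}}
\newcommand{\bP}{\bm{P}}\newcommand{\bR}{\bm{R}}\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}
\newcommand{\be}{\bm{e}}\newcommand{\bh}{\bm{h}}\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}\newcommand{\bone}{\bm{1}}\newcommand{\bze}{\bm{0}}
\newcommand{\bmu}{\bm{\mu}}\newcommand{\bSig}{\bm{\Sigma}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
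\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A short proof of the limit theorems for the first principal component
in high-dimension, low-sample-size context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In high-dimension, low-sample-size (HDLSS) data, accumulated noise inflates the
largest sample eigenvalue, and the noise-reduction estimator corrects this bias.
The main theorem of Ishii, Yata and Aoshima states that the estimator has a
chi-squared limit for a fixed sample size and a normal limit for a growing one.
Its proof imports the second case from the theory of the power spiked model.
We prove both cases from one deterministic inequality and a few second moments.
The idea is to dominate the noise by a positive semidefinite matrix, so that the
triangle inequality takes the place of a perturbation expansion.
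We then deduce the theorems on the contribution ratio, the first PC direction and
score, and the equality tests of two covariance matrices, each in a few lines.
\end{abstract}

\end{frontmatter}

\section{Introduction}
When the dimension $d$ of the data far exceeds the sample size $n$, conventional
principal component (PC) analysis can be badly biased.
Hall et al. (2005) and Ahn et al. (2007) described the geometry of such HDLSS data,
and Jung and Marron (2009) and Jung et al. (2012) derived its consequences for sample
eigenvalues and eigenvectors.
Yata and Aoshima (2012) used this geometry to correct the bias by their
{\it noise-reduction (NR) methodology}.
The NR estimator was studied further by Yata and Aoshima (2013) for $n\to\infty$ and
by Ishii et al. (2014) for fixed $n$.
Ishii et al. (2016) stated both limit laws as their Theorem 2.1, on which all their
other theorems rest.
They proved the fixed-$n$ case through separate expansions of the largest sample
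eigenvalue and of the trace, and took the case $n\to\infty$ from Theorems 4.1, 4.2
and Corollary 4.1 of Yata and Aoshima (2013).
More recently, Nakayama (2026, Theorem 5.2) bounded the error of the NR estimator by
Weyl's inequality, for use with independent sub-Gaussian scores.
Such a bound suffices for fixed $n$, but it does not reach the $n^{-1/2}$ scale of the
normal limit under the assumptions below.

Let $\bX=[\bx_1,\ldots,\bx_n]$, $n\ge3$, have independent and identically distributed
(i.i.d.) columns with mean $\bmu$ and covariance matrix
$\bSig=\sum_{s=1}^d\lambda_s\bh_s\bh_s^T$, where
$\lambda_1\ge\cdots\ge\lambda_d\ge0$, $\lambda_1>0$, and the $\bh_s$ are orthonormal.
Write
$$
\bY=\lambda_1^{-1/2}(\bX-\bmu\bone^T)
=\sum_{s=1}^d(\lambda_s/\lambda_1)^{1/2}\bh_s\bz_s^T,
\qquad \bz_s=(z_{s1},\ldots,z_{sn})^T,
$$
where $\bone=(1,\ldots,1)^T$.
The scores $z_{1j},\ldots,z_{dj}$ have mean zero and variance one.
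They are uncorrelated, but they may be dependent.
Everything may vary with $d$, and all limits are taken as $d\to\infty$, with $n$ fixed
or with $n\to\infty$.
We suppose throughout that $\limsup\lambda_2/\lambda_1<1$ and that
$E(z_{sj}^4)\le C$ for a constant $C$; see Remark 2.1 for a weaker form of this bound.
Put $\delta_k=\sum_{s>k}\lambda_s^2$.
The conditions of Ishii et al. (2016) are:
\begin{description}
\item[(A-i)] The scores $z_{11},\ldots,z_{1n}$ are standard normal.
\item[(A-ii)] $\delta_k/\lambda_1^2\to0$, where $k=1$ if $n$ is fixed, and $k$ is some
fixed positive integer if $n\to\infty$.
\item[(A-iii)] $\Var(\sum_{s\ge2}\lambda_sz_{s1}^2)/(n\lambda_1^2)\to0$.
\end{description}

Let $\nu=n-1$, $\bP=\bI-\bone\bone^T/n$ and
$\bz_{o}=\bP\bz_1=\bz_1-\bar z_1\bone$, and put $q=\|\bz_o\|^2$.
The dual sample covariance matrix is
$\bS_D=\bP\bX^T\bX\bP/\nu=\lambda_1\bP\bY^T\bY\bP/\nu$.
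We denote its largest eigenvalue by $\hat\lambda_1$ and choose a corresponding unit
eigenvector $\hat\bu_1\perp\bone$ with $\bz_o^T\hat\bu_1\ge0$.
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and
$\le$ is the positive semidefinite order.
For symmetric $\bM$, we write $|\bM|=(\bM^2)^{1/2}$.

In Section 2, we give the inequality and obtain the main theorem from it.
In Section 3, we treat the first PC direction and score, and in Section 4 the equality
tests.
In Section 5, we compare the argument with the earlier ones.
Proofs are collected in the Appendix.
The six theorems are due to Ishii et al. (2016) and are numbered as in the arXiv
version of that paper.

\section{Largest eigenvalue and its contribution ratio}
In this section, we compare the NR estimator directly with the sample variance of the
first PC scores.

\subsection{Limit laws of the largest eigenvalue}
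The NR estimator of $\lambda_1$ is
\begin{equation}
\tilde\lambda_1=\hat\lambda_1-\frac{\tr(\bS_D)-\hat\lambda_1}{n-2}
=\frac{\nu\hat\lambda_1-\tr(\bS_D)}{\nu-1}\ (\ge0).
\label{nr}
\end{equation}
Our first lemma involves no probability.

\begin{lemma}
Suppose that $\bY^T\bY=\bz_1\bz_1^T+\tau\bI+\bN$ with $\tau$ real and
$-\bA\le\bN\le\bA$. Then
$$
\Big|\frac{\nu\tilde\lambda_1}{\lambda_1}-q\Big|
\le2\varepsilon+\frac{|\tr(\bP\bN)|}{n-2}
$$
with $\varepsilon=\|\bA\|$. If $q>\|\bA\|$, the same holds with
$\varepsilon=\bz_o^T\bA\bz_o/(q-\|\bA\|)$.
\end{lemma}

With the second choice of $\varepsilon$, the noise may be of the same order as the
signal, provided that $\bA$ is small in the single direction $\bz_o$.
To apply the lemma, take $\tau=\sum_{s>k}\lambda_s/\lambda_1$ and
$\bL=\sum_{s=2}^k(\lambda_s/\lambda_1)\bz_s\bz_s^T$, so that $\bL=\bO$ if $k=1$.
Let $\bD$ and $\bG$ be the diagonal and off-diagonal parts of
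$\sum_{s>k}(\lambda_s/\lambda_1)\bz_s\bz_s^T-\tau\bI$.
The hypothesis of Lemma 2.1 is then met by
\begin{equation}
\bN=\bL+\bD+\bG\quad\mbox{and}\quad\bA=\bL+|\bD|+|\bG|.
\label{maj}
\end{equation}

\begin{lemma}
Assume (A-ii) and (A-iii). Then $\|\bA\|=o_p(1)$ if $n$ is fixed, and
$\|\bA\|\le n\lambda_2/\lambda_1+o_p(n)$ if $n\to\infty$.
In both cases, $\bz_o^T\bA\bz_o$ and $\tr(\bP\bN)$ are $o_p(n^{3/2})$.
\end{lemma}

The two lemmas give one expansion for both cases.

\begin{proposition}
Assume (A-ii) and (A-iii). Whether $n$ is fixed or $n\to\infty$,
$$
\nu\tilde\lambda_1/\lambda_1=\|\bz_o\|^2+o_p(n^{1/2}).
$$
\end{proposition}

The main theorem can be read off from this expansion.
We write $\Rightarrow$ for convergence in distribution.

\begin{theorem}
Assume (A-ii) and (A-iii). Then
$$
\frac{\tilde\lambda_1}{\lambda_1}=
\begin{cases}
\|\bz_o\|^2/(n-1)+o_p(1)&\mbox{if $n$ is fixed},\\
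1+o_p(1)&\mbox{if $n\to\infty$}.
\end{cases}
$$
If (A-i) also holds, then $(n-1)\tilde\lambda_1/\lambda_1\Rightarrow\chi^2_{n-1}$ for
fixed $n$, and
$$
\sqrt{\frac{n-1}{2}}\Big(\frac{\tilde\lambda_1}{\lambda_1}-1\Big)\Rightarrow N(0,1)
\quad\mbox{for $n\to\infty$}.
$$
\end{theorem}

\begin{remark}
Ishii et al. (2016) write the moment condition as $\limsup E(z_{sj}^4)<\infty$ for all
$s,j$. We have read it as a uniform bound, the form stated in Aoshima and Yata (2018).
All six theorems remain true if it is required only for each fixed $s$.
The modification is given at the end of the Appendix.
\end{remark}

\subsection{Confidence interval of the contribution ratio}
Let $\kappa=\tr(\bSig)-\lambda_1$ and $\tilde\kappa=\tr(\bS_D)-\tilde\lambda_1$.
For $\alpha\in(0,1)$, choose $0\le a<b$ with $P(a\le\chi^2_\nu\le b)=1-\alpha$.

\begin{theorem}
Let $n$ be fixed, and assume (A-i) to (A-iii) and $\liminf\kappa/\lambda_1>0$.
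Then $\tilde\kappa/\kappa=1+o_p(1)$ and
$$
P\Big(\frac{\nu\tilde\lambda_1}{b\tilde\kappa+\nu\tilde\lambda_1}
\le\frac{\lambda_1}{\tr(\bSig)}\le
\frac{\nu\tilde\lambda_1}{a\tilde\kappa+\nu\tilde\lambda_1}\Big)\to1-\alpha.
$$
\end{theorem}

\section{First PC direction and PC score}
In this section, we turn to $\hat\bu_1$.
Its consistency was not needed above, and it comes out of the proof of Lemma 2.1.

\begin{lemma}
Assume (A-ii) and (A-iii). Whether $n$ is fixed or $n\to\infty$,
$\bz_o^T\hat\bu_1=\|\bz_o\|+o_p(n^{1/2})$.
\end{lemma}

\subsection{Consistency of the first PC direction}
The NR estimator of $\bh_1$ is
$\tilde\bh_1=(\nu\tilde\lambda_1)^{-1/2}\bX\bP\hat\bu_1$.

\begin{theorem}
Assume (A-ii) and (A-iii). Suppose either that $n\to\infty$, or that $n$ is fixed and
$\|\bz_o\|^{-1}=O_p(1)$. Then $\tilde\bh_1^T\bh_1=1+o_p(1)$.
\end{theorem}

\begin{remark}
The condition $\|\bz_o\|^{-1}=O_p(1)$ follows from (A-i).
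It also follows from $P(\lim\|\bz_o\|\ne0)=1$, the standing assumption used in the
proofs of Ishii et al. (2016).
The introduction of their arXiv version prints $\bz_1$ in place of $\bz_o$, but the
centering is necessary.
Indeed, if the $z_{1j}$ are symmetric random signs, then $\bh_1^T\bX\bP=\bze^T$ with
probability $2^{1-n}$.
\end{remark}

\subsection{Limit laws of the first PC score}
The score $s_{1j}=\lambda_1^{1/2}z_{1j}$ is estimated by $\tilde s_{1j}$, the $j$th
entry of $(\nu\tilde\lambda_1)^{1/2}\hat\bu_1$.
Put $\mathrm{MSE}(\tilde s_1)=n^{-1}\sum_{j=1}^n(\tilde s_{1j}-s_{1j})^2$.

\begin{theorem}
Let $n$ be fixed, and assume (A-ii) and (A-iii). For each $j$,
$$
\lambda_1^{-1/2}(\tilde s_{1j}-s_{1j})=-\bar z_1+o_p(1).
$$
If (A-i) also holds, then $(n/\lambda_1)^{1/2}(\tilde s_{1j}-s_{1j})\Rightarrow N(0,1)$
and $n\,\mathrm{MSE}(\tilde s_1)/\lambda_1\Rightarrow\chi_1^2$.
\end{theorem}

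\section{Equality tests of two covariance matrices}
In this section, we take independent samples of fixed sizes $n_i=\nu_i+1\ge3$ from two
populations $\pi_i$, $i=1,2$.
A subscript $i$ or $(i)$ marks the quantities that belong to $\pi_i$.

\subsection{Test of the largest eigenvalues and their PC directions}
The tests rely on an estimate of the angle between the two first PC directions.

\begin{lemma}
If both populations satisfy (A-i) to (A-iii), then
$\tilde\bh_{1(1)}^T\tilde\bh_{1(2)}=\bh_{1(1)}^T\bh_{1(2)}+o_p(1)$.
\end{lemma}

Let $F_1=\tilde\lambda_{1(1)}/\tilde\lambda_{1(2)}$.
Set $\sigma=1$ if $F_1\ge1$ and $\sigma=-1$ otherwise, and define
$$
F_2=F_1\tilde h^{\sigma},\qquad
\tilde h=\big(|\tilde\bh_{1(1)}^T\tilde\bh_{1(2)}|
+|\tilde\bh_{1(1)}^T\tilde\bh_{1(2)}|^{-1}\big)/2.
$$

\begin{theorem}
If both populations satisfy (A-i) to (A-iii) and
$(\lambda_{1(1)},\bh_{1(1)})=(\lambda_{1(2)},\bh_{1(2)})$, then
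$F_2\Rightarrow F_{\nu_1,\nu_2}$, the $F$ distribution with $\nu_1$ and $\nu_2$
degrees of freedom.
\end{theorem}

\subsection{Test of the covariance matrices}
As in Ishii et al. (2016), suppose that $\liminf\kappa_i/\lambda_{1(i)}>0$ for $i=1,2$,
and define
$$
F_3=F_2\tilde\gamma^{\sigma},\qquad
\tilde\gamma=\max\{\tilde\kappa_1/\tilde\kappa_2,\ \tilde\kappa_2/\tilde\kappa_1\}.
$$

\begin{theorem}
If both populations satisfy (A-i) to (A-iii) and $\bSig_1=\bSig_2$, then
$F_3\Rightarrow F_{\nu_1,\nu_2}$.
\end{theorem}

\section{Discussions}
Several ingredients are borrowed.
The splitting of the noise into $\bL$, $\bD$ and $\bG$, and its control by second
moments, come from Yata and Aoshima (2012, 2013) and Ishii et al. (2016).
So does the plan of comparing $\tilde\lambda_1$ with the sample variance of the scores.
The choice $\varepsilon=\|\bA\|$ in Lemma 2.1 is Weyl's inequality, used as in
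Nakayama (2026).
The other choice is a bound of Kato--Temple type; see Kato (1949), and Cape et al.
(2017) for statistical applications.

What we add is the majorant (\ref{maj}).
For fixed $n$ it only condenses the known argument.
The main gain is for $n\to\infty$, where the other spikes may be comparable to
$\lambda_1$, the ratio in (A-ii) may vanish arbitrarily slowly, and $\bz_1$ may depend
on the noise.
The difficulty there is to control the terms linking $\bz_1$ to the other directions at
the scale $n^{-1/2}$.
Since $(\bv^T\bA\bv)^{1/2}$ is a seminorm, the triangle inequality bounds all these
terms at once.
It also accounts for the centering, and $\tr(\bA)$ bounds the error of the NR
correction.
Hence the main theorem needs no preliminary consistency result, no rate for
$\hat\bu_1$, and no analysis of the other sample eigenvalues or eigenvectors.
Our argument concerns the largest eigenvalue only, whereas Yata and Aoshima (2013) also
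cover the subsequent spikes.

\appendix
\section{}
Rescaling each population, we take $\lambda_1=1$ throughout.
The first three proofs establish the main theorem.

\begin{proof}[Proof of Lemma 2.1]
For unit vectors $\bv\perp\bone$, put $f(\bv)=(\bz_o^T\bv)^2-q+\bv^T\bN\bv$.
Then $\nu\bv^T\bS_D\bv=q+\tau+f(\bv)$, so $f$ attains its maximum $\Delta$ at
$\hat\bu_1$, and
\begin{equation}
\nu\hat\lambda_1=q+\tau+\Delta,\qquad\nu\tr(\bS_D)=q+\nu\tau+\tr(\bP\bN).
\label{trace}
\end{equation}
On substitution in (\ref{nr}), $\tau$ cancels and
$\nu\tilde\lambda_1-q=\{\nu\Delta-\tr(\bP\bN)\}/(\nu-1)$.
As $\nu/(\nu-1)\le2$, it suffices to show that $|\Delta|\le\varepsilon$.

Let $\beta=\|\bA\|$.
The maximum of $(\bz_o^T\bv)^2$ is $q$, and $|\bv^T\bN\bv|\le\beta$, so
$|\Delta|\le\beta$.
Now let $q>\beta$, $\bu=\bz_o/\sqrt q$ and $\eta=\bu^T\bA\bu$.
Write $\hat\bu_1=c\bu+\br$ with $\br\perp\bu$ and $t=\|\br\|$, so that $c^2=1-t^2$.
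Since $\bA\ge\bO$, the triangle inequality for $(\bv^T\bA\bv)^{1/2}$ gives
\begin{equation}
-\eta\le f(\bu)\le\Delta=f(\hat\bu_1)\le-qt^2+(\sqrt\eta+t\sqrt\beta)^2.
\label{key}
\end{equation}
By the Cauchy--Schwarz inequality,
$$
(\sqrt\eta+t\sqrt\beta)^2\le\Big(\frac{\eta}{q-\beta}+t^2\Big)\{(q-\beta)+\beta\}
=\frac{q\eta}{q-\beta}+qt^2.
$$
Hence $|\Delta|\le q\eta/(q-\beta)=\bz_o^T\bA\bz_o/(q-\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma 2.2]
For fixed $n$, $\bL=\bO$.
For $n\to\infty$, Chebyshev's inequality gives $\bz_s^T\bz_s=n+O_p(n^{1/2})$ and
$\bz_r^T\bz_s=O_p(n^{1/2})$ for distinct $r,s\le k$.
The nonzero eigenvalues of $\bL$ are those of
$(\sqrt{\lambda_r\lambda_s}\,\bz_r^T\bz_s)_{2\le r,s\le k}$.
Thus $\|\bL\|\le n\lambda_2+o_p(n)$, while $\tr(\bL)$ and $\bz_1^T\bL\bz_1$ are
$O_p(n)$.

The entry $D_{jj}$ is
$\sum_{s\ge2}\lambda_s(z_{sj}^2-1)-\sum_{s=2}^k\lambda_s(z_{sj}^2-1)$.
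The first sum has second moment $o(n)$ by (A-iii).
The second is empty for fixed $n$ and has bounded second moment otherwise.
Next, $G_{jl}=\sum_{s>k}\lambda_sz_{sj}z_{sl}$ $(j\ne l)$ has second moment $\delta_k$.
Given the $j$th observation, the terms $G_{jl}z_{1l}$ $(l\ne j)$ are independent, and
they have mean zero because $E(z_{sl}z_{1l})=0$ for $s>1$.
Therefore $E\|\bD\|_F^2=o(n^2)$, $E\|\bG\|_F^2\le n^2\delta_k$ and
\begin{equation}
E\|\bG\bz_1\|^2=n(n-1)\sum_{s>k}\lambda_s^2E(z_{s1}^2z_{11}^2)\le Cn^2\delta_k.
\label{Gz}
\end{equation}
So $\|\bD\|_F$, $\|\bG\|_F$ and $\|\bG\bz_1\|$ are $o_p(n)$, and the claims on
$\|\bA\|$ follow.
The vectors $|\bG|\bz_1$ and $\bG\bz_1$ have the same norm, so the Cauchy--Schwarz
inequality gives
\begin{align*}
\bz_1^T\bA\bz_1&\le\bz_1^T\bL\bz_1+\Big(\sum_{j=1}^nz_{1j}^4\Big)^{1/2}\|\bD\|_F
+\|\bz_1\|\,\|\bG\bz_1\|=o_p(n^{3/2}),\\
|\tr(\bP\bN)|&\le\tr(\bA)\le\tr(\bL)+n^{1/2}(\|\bD\|_F+\|\bG\|_F)=o_p(n^{3/2}).
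\end{align*}
Finally, $\bz_o^T\bA\bz_o\le2\bz_1^T\bA\bz_1+2n\bar z_1^2\|\bA\|=o_p(n^{3/2})$, since
$E(n\bar z_1^2)=1$.
\end{proof}

\begin{proof}[Proofs of Proposition 2.1 and Theorem 2.1]
For fixed $n$, use Lemma 2.1 with $\varepsilon=\|\bA\|=o_p(1)$.
For $n\to\infty$, we have $q=\|\bz_1\|^2-n\bar z_1^2=n+o_p(n)$, and so
$q-\|\bA\|\ge n(1-\lambda_2)+o_p(n)$ by Lemma 2.2.
As $\limsup\lambda_2<1$, the second choice of $\varepsilon$ is available with
probability tending to one, and it is $o_p(n^{1/2})$.
In both cases $\tr(\bP\bN)/(n-2)=o_p(n^{1/2})$.
This proves the proposition, and with it the first part of the theorem.
Under (A-i), $q$ is exactly $\chi^2_\nu$.
This gives the limit for fixed $n$, and for $n\to\infty$ it gives
\[
\sqrt{\nu/2}\,(\tilde\lambda_1-1)=(q-\nu)/\sqrt{2\nu}+o_p(1)\Rightarrow N(0,1).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 2.2]
Here $\tau=\kappa$, so (\ref{trace}) gives
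$\nu(\tilde\kappa-\kappa)=q-\nu\tilde\lambda_1+\tr(\bP\bN)=o_p(1)$.
Hence $\tilde\kappa/\kappa=1+o_p(1)$.
When $\tilde\kappa,\tilde\lambda_1>0$, the event in the theorem is
$\{a\le\nu\tilde\lambda_1\kappa/\tilde\kappa\le b\}$, and Theorem 2.1 applies.
\end{proof}

\begin{proof}[Proof of Lemma 3.1]
As $0\le\bz_o^T\hat\bu_1\le\sqrt q$, it suffices to show that
$q-(\bz_o^T\hat\bu_1)^2=o_p(n)$.
This difference equals $\hat\bu_1^T\bN\hat\bu_1-\Delta\le2\beta$, which is $o_p(1)$ for
fixed $n$.
For $n\to\infty$, write it as $qt^2$.
By (\ref{key}), $qt^2\le(2\sqrt\eta+t\sqrt\beta)^2$, so that
$t\le2\sqrt\eta/(\sqrt q-\sqrt\beta)=o_p(1)$.
\end{proof}

\begin{proof}[Proofs of Theorems 3.1 and 3.2]
Let $m=(\nu\tilde\lambda_1)^{1/2}$.
By Theorem 2.1 and Lemma 3.1, both $m$ and $\bz_o^T\hat\bu_1$ equal
$\sqrt q+o_p(n^{1/2})$.
In Theorem 3.1 we have $n/q=O_p(1)$, so
$\tilde\bh_1^T\bh_1=\bz_o^T\hat\bu_1/m=1+o_p(1)$.
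In Theorem 3.2 we have $q=O_p(1)$, so
$\|m\hat\bu_1-\bz_o\|^2=m^2-2m\bz_o^T\hat\bu_1+q=o_p(1)$.
That is, $\tilde s_{1j}-s_{1j}=-\bar z_1+o_p(1)$ for each $j$.
Both limit laws follow, because $n^{1/2}\bar z_1$ is standard normal under (A-i).
\end{proof}

\begin{proof}[Proof of Lemma 4.1]
Let $\rho=\bh_{1(1)}^T\bh_{1(2)}$ and
$\bR=\bY_1^T\bY_2-\rho\,\bz_{1(1)}\bz_{1(2)}^T$.
For given $j$ and $l$, the products $z_{rj(1)}z_{sl(2)}$ are orthonormal, so
$$
E(R_{jl}^2)=\sum_{(r,s)\ne(1,1)}\lambda_{r(1)}\lambda_{s(2)}
(\bh_{r(1)}^T\bh_{s(2)})^2=\tr(\bSig_1\bSig_2)-\rho^2.
$$
This tends to zero, because (A-ii) says that
$\|\bSig_i-\bh_{1(i)}\bh_{1(i)}^T\|_F\to0$.
Since $\tilde\bh_{1(i)}=\bY_i\hat\bu_{1(i)}/m_i$ with $1/m_i=O_p(1)$, Theorem 3.1 gives
\[
\tilde\bh_{1(1)}^T\tilde\bh_{1(2)}
=\rho\,(\tilde\bh_{1(1)}^T\bh_{1(1)})(\tilde\bh_{1(2)}^T\bh_{1(2)})
+\frac{\hat\bu_{1(1)}^T\bR\,\hat\bu_{1(2)}}{m_1m_2}=\rho+o_p(1).\qedhere
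\]
\end{proof}

\begin{proof}[Proofs of Theorems 4.1 and 4.2]
Under either hypothesis, the two populations are rescaled by the same factor, and
$|\rho|=1$ for large $d$.
Theorem 2.1 and independence give $F_1\Rightarrow F_{\nu_1,\nu_2}$, and Lemma 4.1 gives
$\tilde h=1+o_p(1)$.
If $\bSig_1=\bSig_2$, then $\tilde\gamma=1+o_p(1)$ by Theorem 2.2.
Slutsky's lemma completes both proofs.
\end{proof}

\begin{proof}[Proof of Remark 2.1]
Bounds on $E(z_{sj}^4)$ for $s>k$ entered only in (\ref{Gz}).
Without them we still have $\bz_1^T|\bG|\bz_1\le\|\bz_1\|^2\|\bG\|_F=o_p(n^2)$.
Thus nothing changes for fixed $n$, and for $n\to\infty$ both $\varepsilon$ and $\eta$
are $o_p(n)$.
This is enough for every assertion of the six theorems except the normal limit in
Theorem 2.1.

For that limit, assume (A-i) and $n\to\infty$.
We use Theorem 2 of von Bahr and Esseen (1965): martingale differences $\xi_j$ satisfy
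$E|\sum_j\xi_j|^p\le2\sum_jE|\xi_j|^p$ for $1\le p\le2$.
Take $p=8/5$.
By H\"older's inequality with $1/p=1/2+1/8$, the $L^p$ norms of $G_{jl}z_{1l}$ and
$z_{1j}G_{jl}z_{1l}$ are $O(\delta_k^{1/2})=o(1)$.
Apply the quoted inequality to each entry of $\bG\bz_1$, and to both sums in
$\bz_1^T\bG\bz_1=2\sum_j\sum_{l<j}z_{1j}G_{jl}z_{1l}$, conditioning on the $j$th
observation in the sums over $l$.
This yields
$$
E\|\bG\bz_1\|^p\le\sum_jE|(\bG\bz_1)_j|^p=o(n^2),\qquad
E|\bz_1^T\bG\bz_1|^p=o(n^2).
$$
With $\be=\bz_1/\|\bz_1\|$, it follows that $g=\|\bG\be\|=o_p(n^{3/4})$ and
$\be^T\bG\be=o_p(n^{1/4})$.
Put
$$
\bB=(|\be^T\bG\be|+n^{-1/4}g)\,\be\be^T+(\|\bG\|+n^{1/4}g)(\bI-\be\be^T).
$$
For real $c$ and $\br\perp\be$, we have
$2|c\,\br^T\bG\be|\le g(n^{-1/4}c^2+n^{1/4}\|\br\|^2)$, so $-\bB\le\bG\le\bB$.
Moreover, $\|\bB\|=o_p(n)$ and $\bz_1^T\bB\bz_1=o_p(n^{3/2})$.
The bound on $\tr(\bP\bN)$ did not use (\ref{Gz}).
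Hence Lemma 2.2 holds for $\bA=\bL+|\bD|+\bB$, and the proof of Theorem 2.1 applies
unchanged.
\end{proof}

\end{document}
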